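\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\PSD}{\mathcal{PSD}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\ogam}{\overline{\gamma}}
\newcommand{\oogam}{\overline{\overline{\gamma}}}
\DeclareMathOperator{\diag}{diag}

\title{$L_{2+}$ Induced Norm Bounds for Stable LTI Systems:\\
Short Proofs Using Input Truncation and Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the $L_{2+}$ induced norm of a stable continuous-time LTI system, that is, its $L_2$ gain over nonnegative inputs. Ebihara, Waki, Sebe, Magron, Peaucelle, and Tarbouriech showed that each stable positive filter yields an upper bound of this norm by copositive programming. They also showed that this bound is no worse than the filter-free one, and that it is nonincreasing in the degree when the filter is a chain of identical first-order lags. Their proofs rest on auxiliary Lyapunov equations and perturbations of the certificate. We prove the three statements in full without either device. For the first, we switch the input off and let the state decay. The other two follow from one linear substitution, which preserves the gain level exactly and also covers the semidefinite approximations.
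\end{abstract}

\section{Introduction}

Feedback loops containing neural networks have become a frequent subject of robust control analysis. When the activation functions are rectified linear units (ReLUs), the linear part of the loop receives only nonnegative signals. Its gain over such signals, called the $L_{2+}$ induced norm, can then replace the $L_2$ induced norm in the small gain theorem \cite{Motooka}.

An upper bound of this norm was obtained in \cite{Motooka} from a linear matrix inequality (LMI) with a copositive multiplier. Ebihara et al.\ \cite{Source} enlarged the multiplier by passing the input through a stable positive filter. Their main theorem states that the enlarged LMI still certifies an upper bound. Two companion theorems state that adding a filter, or lengthening a chain of identical first-order lags, never worsens the bound. The proofs in \cite{Source} spend their effort on the following points:
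\begin{itemize}
\item[(i)] The Lyapunov certificate may be indefinite. To determine the sign of the terminal term in the dissipation inequality, two lemmas on Lyapunov equations split the certificate into a positive semidefinite part and a copositive part.
\item[(ii)] To compare two filters, the gain level is raised slightly and the certificate is perturbed by the solution of another Lyapunov equation. The proof of monotonicity needs three small parameters and a Schur complement. The later paper \cite[Section~3.3]{Journal} keeps this argument.
\end{itemize}

The purpose of this paper is to remove both steps. For (i), we switch the input off at a finite time. The terminal term then tends to zero, whatever its sign. For (ii), we substitute a linear function of the new filter state for the old filter state. This turns the old inequality into the new one, so nothing has to be estimated. No lemma of \cite{Source} is used, and neither is the controllability assumed there.

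The ingredients are not new. Dissipation inequalities go back to Willems \cite{Willems}, and truncating the input of a causal system is a textbook device \cite{DV}. It is also well known that the sign of the certificate is irrelevant on an infinite horizon. This is the easy direction of the Kalman--Yakubovich--Popov (KYP) lemma \cite{Rantzer}, \cite[Proposition~2]{Vladu}, with which we compare our proof in Remark~\ref{re:kyp}. For its relation to finite-horizon conditions, see \cite{Scherer}. In the two cases that we need, our substitution pads the certificate with zeros. Such padding appears in \cite[Remark~2]{Noori} for discrete-time ReLU multipliers. Our contribution is to show that these elementary steps suffice for Theorems~1--3 of \cite{Source}.\footnote{The first theorem is also restated in \cite{Journal}, with a proof in its Appendix~B. We have not consulted that appendix and make no comparison with it.}

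Notation: We write $\bbS^n$ for the real symmetric $n\times n$ matrices and $|v|$ for the Euclidean norm. The relation $\ge$ is entrywise, while $\preceq$ is the semidefinite order. A square matrix is Hurwitz if its eigenvalues have negative real parts, and Metzler if its off-diagonal entries are nonnegative.

\section{Preliminaries}

\subsection{Signals and Induced Norms}

Let $L_2$ be the space of square integrable signals on $[0,\infty)$, with norm $\|\cdot\|_2$, and let $L_{2+}$ consist of its entrywise nonnegative members. For a linear operator $H$ on $L_2$, we put
\[
\|H\|_{2+}:=\sup\{\|Hw\|_2:\ w\in L_{2+},\ \|w\|_2=1\}.
\]
Replacing $L_{2+}$ by $L_2$ gives the usual induced norm $\|H\|_2$.

\subsection{Copositive Matrices}
\label{sub:cop}

A matrix $Q\in\bbS^n$ is copositive if $v^TQv\ge0$ for all $v\ge0$. The cones of copositive, positive semidefinite, and entrywise nonnegative matrices in $\bbS^n$ are written $\COP^n$, $\PSD^n$, and $\NN^n$. They satisfy $\PSD^n+\NN^n\subset\COP^n$. If $W\ge0$, it is immediate from the definitions that $Q\mapsto W^TQW$ preserves each of the three properties. Hence it also preserves membership in $\PSD+\NN$.

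\subsection{Positive Filters}
\label{sub:filter}

By a \emph{stable positive filter} we mean a system
\begin{equation}
G_p:\quad \dot x_p=A_px_p+B_pw,\quad
z_p=\begin{bmatrix}x_p\\ w\end{bmatrix}
\label{eq:Gp}
\end{equation}
with $x_p(0)=0$, where $A_p\in\bbR^{n_p\times n_p}$ is Hurwitz and Metzler and $B_p\in\bbR^{n_p\times n_w}$ is nonnegative. We allow the empty filter, for which $n_p=0$ and $z_p=w$.

As is standard \cite{Farina}, $w\ge0$ implies $z_p\ge0$. Indeed, if $c$ is such that $A_p+cI\ge0$, then $e^{A_pt}=e^{-ct}e^{(A_p+cI)t}\ge0$ for $t\ge0$, and so $x_p(t)=\int_0^te^{A_p(t-s)}B_pw(s)\,ds\ge0$.

\section{$L_{2+}$ Induced Norm Analysis}

\subsection{Problem Description}

Throughout the paper, the system under study is
\begin{equation}
G:\quad \dot x=Ax+Bw,\quad z=Cx+Dw
\label{eq:G}
\end{equation}
with $x(0)=0$, where $A\in\bbR^{n\times n}$ is Hurwitz and $w(t)\in\bbR^{n_w}$. When $G$ and a stable positive filter $G_p$ share the input $w$, their joint state obeys $\dot x_a=A_ax_a+B_aw$, and $z=C_ax_a+Dw$. Here $C_a:=[\,C\ \ 0\,]$ and
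\[
x_a:=\begin{bmatrix}x\\ x_p\end{bmatrix},\quad
A_a:=\begin{bmatrix}A&0\\0&A_p\end{bmatrix},\quad
B_a:=\begin{bmatrix}B\\ B_p\end{bmatrix}.
\]
Note that $A_a$ is Hurwitz. The LMI of \cite{Source}, in the unknowns $P_a\in\bbS^{n+n_p}$ and $Q_a\in\bbS^{n_p+n_w}$, is
\begin{multline}
\begin{bmatrix}
P_aA_a+A_a^TP_a+C_a^TC_a & P_aB_a+C_a^TD\\
B_a^TP_a+D^TC_a & D^TD-\gamma^2I_{n_w}
\end{bmatrix}\\
+\diag(0_{n,n},Q_a)\preceq0.
\label{eq:LMI}
\end{multline}
Written as a quadratic form, it says that
\begin{equation}
2x_a^TP_a(A_ax_a+B_aw)+|z|^2+z_p^TQ_az_p\le\gamma^2|w|^2
\label{eq:form}
\end{equation}
for all vectors $x$, $x_p$, and $w$, with $z_p$ and $z$ as in \eqref{eq:Gp} and \eqref{eq:G}. All our proofs work with \eqref{eq:form}.

Let $\ogam(G_p)$ be the infimum of the $\gamma>0$ for which \eqref{eq:LMI} has a solution with $Q_a\in\COP^{n_p+n_w}$. Define $\oogam(G_p)$ in the same way with $Q_a\in\PSD^{n_p+n_w}+\NN^{n_p+n_w}$. The former is computed by a copositive program and the latter by a semidefinite program. Clearly $\ogam(G_p)\le\oogam(G_p)$.

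\subsection{The Filter-Free Bounds}

We write $\ogam$ and $\oogam$ for the values given by the empty filter. These are the filter-free bounds of \cite{Motooka,Source}.\footnote{The term $C^TC$ is missing from the display in \cite[Proposition~2]{Source}. It is present in the proof of \cite[Theorem~2]{Source} and in \cite[(8)]{Journal}. The further constraint $P\in\PSD^n$ imposed in \cite{Source} is automatic by Remark~\ref{re:sign} below.} By the classical bounded real lemma \cite{ZDG}, if $A$ is Hurwitz and $\gamma>\|G\|_2$, then \eqref{eq:LMI} with $n_p=0$ and $Q_a=0$ has a solution. Thus
\begin{equation}
\ogam\le\oogam\le\|G\|_2.
\label{eq:trivial}
\end{equation}
This is quoted as background in \cite{Source} as well, and none of the proofs below depends on it.

\section{Upper Bounds by Positive Filters}

The main theorem of \cite{Source} is as follows.

\begin{theorem}[{\cite[Theorem~1]{Source}}]
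\label{th:main}
Let $G$ be the stable system \eqref{eq:G}, let $G_p$ be a stable positive filter, and let $\gamma>0$. If \eqref{eq:LMI} holds for some $P_a\in\bbS^{n+n_p}$ and $Q_a\in\COP^{n_p+n_w}$, then $\|G\|_{2+}\le\gamma$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
It suffices to show that, for all $w\in L_{2+}$ and $\tau>0$,
\begin{equation}
\int_0^\tau|z|^2\,dt\le\gamma^2\int_0^\tau|w|^2\,dt.
\label{eq:finite}
\end{equation}
Neither side depends on the input after time $\tau$, so we may assume $w(t)=0$ for $t>\tau$. The input is still nonnegative. Hence $z_p\ge0$, and $z_p^TQ_az_p\ge0$ at all times.

Along the trajectory, the first term of \eqref{eq:form} is almost everywhere the derivative of the locally absolutely continuous function $x_a^TP_ax_a$, which vanishes at $t=0$. Integrate \eqref{eq:form} over $[0,T]$ with $T\ge\tau$. Discarding the multiplier term and the output energy after $\tau$, both nonnegative, we get
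\[
x_a(T)^TP_ax_a(T)+\int_0^\tau|z|^2\,dt\le\gamma^2\int_0^\tau|w|^2\,dt.
\]
Since $A_a$ is Hurwitz, $x_a(T)=e^{A_a(T-\tau)}x_a(\tau)\to0$ as $T\to\infty$. This gives \eqref{eq:finite}.
\end{proof}

\begin{remark}
\label{re:sign}
Lemmas~1 and~2 of \cite{Source} serve there to show that $x_a^TP_ax_a\ge0$ whenever $x_p\ge0$. We did not need this fact, but it has the same explanation. Along the free motion from such a state, $x_p$ stays nonnegative, so $x_a^TP_ax_a$ is nonincreasing by \eqref{eq:form}. It tends to zero, and therefore starts nonnegative. For $n_p=0$ this says $P_a\in\PSD^n$.
\end{remark}

\begin{remark}
\label{re:kyp}
Theorem~\ref{th:main} can also be reached by the usual infinite-horizon argument. One first proves that $w\in L_2$ implies $x_a\in L_2$. One then either proves that the forced response tends to zero, or passes to the frequency domain and applies Parseval's theorem as in \cite[Proposition~2]{Vladu}. That route is also short once these facts are granted. Truncation dispenses with them, since stability enters only through $e^{A_at}\to0$.
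\end{remark}

\begin{remark}
The proof uses the positivity of the filter only for its output under the zero initial state. Hence \eqref{eq:form} with a copositive $Q_a$ also certifies $\|G\|_{2+}\le\gamma$ when $z_p=C_px_p+D_pw$ is the output of any externally positive filter with $A_p$ Hurwitz. The matrix $A_p$ need not be Metzler.
\end{remark}

We turn to the comparison with the filter-free bounds.

\begin{theorem}[{\cite[Theorem~2]{Source}}]
\label{th:impr}
For the stable system \eqref{eq:G} and every stable positive filter $G_p$, we have $\ogam(G_p)\le\ogam$ and $\oogam(G_p)\le\oogam$.
\end{theorem}

By \eqref{eq:trivial}, both values are then at most $\|G\|_2$. This theorem and the one in the next section are instances of the following lemma, in which hats mark the data of a second filter.

\begin{lemma}
\label{le:sub}
Let $G_p$ and $\hat G_p$ be stable positive filters, and suppose that a matrix $S\ge0$ satisfies
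\begin{equation}
S\hat A_p=A_pS,\qquad S\hat B_p=B_p.
\label{eq:S}
\end{equation}
Then $\ogam(\hat G_p)\le\ogam(G_p)$ and $\oogam(\hat G_p)\le\oogam(G_p)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:sub}]
Let $(\gamma,P_a,Q_a)$ satisfy \eqref{eq:form} for $G_p$, and substitute $x_p=S\hat x_p$. Then $z$ is unchanged, $x_a=U\hat x_a$, and $z_p=W\hat z_p$, where $U:=\diag(I_n,S)$ and $W:=\diag(S,I_{n_w})$. By \eqref{eq:S},
\[
A_ax_a+B_aw=U(\hat A_a\hat x_a+\hat B_aw).
\]
The result of the substitution is therefore \eqref{eq:form} for $\hat G_p$ and the triple $(\gamma,U^TP_aU,W^TQ_aW)$. Since $W\ge0$, the new multiplier lies in $\COP$, or in $\PSD+\NN$, whenever $Q_a$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:impr}]
Apply Lemma~\ref{le:sub} with the empty filter as the first filter and the given filter as the second. Then $S$ has no rows and \eqref{eq:S} is vacuous. Explicitly, a filter-free solution $(P,Q)$ becomes $(\diag(P,0),\diag(0,Q))$.
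\end{proof}

\section{Positive Filters of Increasing Degree}

For $\alpha<0$ and $N\ge1$, the filter $G_{\alpha,N}$ proposed in \cite{Source} is the chain
\begin{equation}
\begin{aligned}
\dot\xi_k&=\alpha\xi_k+\xi_{k+1}\quad(1\le k<N),\\
\dot\xi_N&=\alpha\xi_N+w,
\end{aligned}
\label{eq:chain}
\end{equation}
whose state $x_p$ stacks $\xi_1,\dots,\xi_N\in\bbR^{n_w}$. Its matrix $A_p$ is Metzler and triangular with diagonal entries $\alpha$, and $B_p\ge0$. It is thus a stable positive filter. We let $G_{\alpha,0}$ be the empty filter.

\begin{theorem}[{\cite[Theorem~3]{Source}}]
\label{th:mono}
For the stable system \eqref{eq:G}, any $\alpha<0$, and any $0\le N_1\le N_2$, we have
\[
\ogam(G_{\alpha,N_2})\le\ogam(G_{\alpha,N_1}),\qquad
\oogam(G_{\alpha,N_2})\le\oogam(G_{\alpha,N_1}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
The last $N_1$ equations of the chain of degree $N_2$ are, after renumbering, the chain of degree $N_1$. In other words, \eqref{eq:S} holds for $G_p=G_{\alpha,N_1}$, $\hat G_p=G_{\alpha,N_2}$, and $S=[\,0\ \ I_{N_1n_w}\,]$. Lemma~\ref{le:sub} gives both inequalities.
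\end{proof}

\begin{remark}
In Theorems~\ref{th:impr} and~\ref{th:mono}, the substitution inserts zero rows and columns into the matrix in \eqref{eq:LMI}. This is admissible because \eqref{eq:LMI} is nonstrict and $P_a$ is not required to be definite. For this reason the perturbations in \cite{Source,Journal} can be omitted.
\end{remark}

\section{An Illustrative Example}

The last line of the proof of Theorem~\ref{th:main} is the only place where the stability of the filter is used. The following example shows that this hypothesis cannot be dropped. Take $\dot x=-x+w$, $z=x$, the positive but unstable filter $\dot x_p=x_p+w$, and
\[
P_a=\frac12\begin{bmatrix}1&-1\\-1&0\end{bmatrix},\qquad
Q_a=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix}\in\NN^2.
\]
The left-hand side of \eqref{eq:form} equals
\[
(x-x_p)(w-x)-x(x_p+w)+x^2+x_pw=0.
\]
Hence \eqref{eq:LMI} holds for every $\gamma>0$, although $\|G\|_{2+}>0$. After a nonzero nonnegative input is switched off, the product $xx_p$ stays at a positive constant. The terminal term $x^2/2-xx_p$ then has a negative limit.

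\section{Conclusion}

For stable LTI systems and stable positive filters, we reproved Theorems~1--3 of \cite{Source} by one integration with a truncated input and one substitution. Together with the classical bound \eqref{eq:trivial}, they give
\[
\|G\|_{2+}\le\oogam(G_{\alpha,N+1})\le\oogam(G_{\alpha,N})\le\|G\|_2
\]
for all $\alpha<0$ and $N\ge0$, and likewise for the copositive bounds. Whether these sequences converge to $\|G\|_{2+}$ is left open in \cite[Remark~3]{Journal} and is not addressed here.

\begin{thebibliography}{99}

\bibitem{Motooka}
H.~Motooka and Y.~Ebihara, article on $L_2$ induced norm analysis for nonnegative inputs and the stability of recurrent neural networks, \emph{Trans. Institute of Systems, Control and Information Engineers}, vol.~35, no.~2, pp.~29--37, 2022.

\bibitem{Source}
Y.~Ebihara, H.~Waki, N.~Sebe, V.~Magron, D.~Peaucelle, and S.~Tarbouriech, ``$L_{2+}$ induced norm analysis of continuous-time LTI systems using positive filters and copositive programming,'' arXiv:2401.03242, 2024.

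\bibitem{Journal}
Y.~Ebihara, N.~Sebe, H.~Waki, D.~Peaucelle, S.~Tarbouriech, V.~Magron, and T.~Hagiwara, ``Induced norm analysis of linear systems for nonnegative input signals,'' arXiv:2402.01288, 2024.

\bibitem{Willems}
J.~C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--393, 1972.

\bibitem{DV}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{Rantzer}
A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Systems \& Control Letters}, vol.~28, pp.~7--10, 1996.

\bibitem{Vladu}
E.~Vladu, A.~Megretski, and A.~Rantzer, ``On integral linear constraints on convex cones,'' arXiv:2604.01511, 2026.

\bibitem{Scherer}
C.~W. Scherer and J.~Veenman, ``Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions,'' arXiv:1803.05804, 2018.

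\bibitem{Noori}
S.~Vahedi Noori, B.~Hu, G.~Dullerud, and P.~Seiler, ``Integral quadratic constraints for repeated ReLU,'' arXiv:2603.17137, 2026.

\bibitem{Farina}
L.~Farina and S.~Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

\bibitem{ZDG}
K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}
\end{document}
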